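# Topological limits to ergotropy extraction in quantum many-body systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ergotropy is a continuous function of the state, but the unitary that extracts it cannot in general be chosen continuously. We ask how much charge remains, in the worst case, when a controller knows the state exactly but must choose among $k$ continuous rules for turning it into a unitary. We solve this problem for every finite-dimensional Hamiltonian, every spectrum of the state, and every $k$. The answer is a max–min over nonvanishing products of Schubert classes. A single rule always leaves some state maximally charged. For pure states in dimension $d$, the optimal guarantee is the energy level numbered $\lfloor (d-1)/k\rfloor$. For many-body systems with a thermodynamic limit and states of sharp entropy density, we obtain a Szilard-type law: each bit of choice among the rules is worth one bit of microcanonical entropy, until the passive state is reached. For spectra typical of the Hilbert–Schmidt and Bures measures at large $d$, the optimal remaining charge is at most $O(1/k)$ of the spectral spread. Finally, we bound how sensitively a protocol must depend on the state in order to discharge random states. This bound is asymptotically sharp for pure states.

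## I. Introduction

The charge of a quantum battery is measured by its ergotropy, the largest decrease of mean energy that a unitary can produce [1]. Hovhannisyan, Simon, and Anders proved that ergotropy is Lipschitz continuous in the state and deduced that it concentrates over random states [2]. The continuity bound has since been extended to restricted sets of unitaries [3]. These results concern the amount of stored work. To collect that work, one needs a rule assigning a unitary to each state, and the sensitivity of this rule was left open in Ref. [2].

An exactly optimal rule has to select eigenvectors, so it must jump somewhere. One might expect that smoothing the jumps costs only a little work. In this paper, we show that the worst-case cost can be the full capacity of the battery. We determine it exactly for protocols assembled from any number $k$ of continuous rules, which we call branches (Sec. II). We then evaluate it for many-body systems with a thermodynamic limit (Sec. III) and bound it for the two ensembles of Ref. [2] (Sec. IV). In Sec. V, we pass from the worst case to random states, where a related obstruction forces the protocol to be steep.

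The closest thermodynamic results concern constant protocols or particular continuous ones. Canzio *et al.* found the best worst-case performance of one fixed unitary when only the mean energy is known [4]. Kaneko, Iyoda, and Sagawa showed that a fixed unitary extracts no macroscopic work from a typical pure state [5]. Wright, Srimahajariyapong, and Gluza constructed a continuous protocol from the double-bracket flow, which approaches the passive state for almost all inputs and stalls on others [6]. Our bounds apply to all piecewise continuous unitary protocols, whatever their construction.

Bounding the number of branches by cup products is the method of Schwarz and Smale [7], used by Farber in motion planning [8]. Ziegler counted continuous pieces for exact diagonalization [9], and topological no-go theorems for quantum circuits appear in Ref. [10]. The link between Schubert varieties and eigenvalue sums goes back to Hersch and Zwahlen (see Ref. [11]), and their link with the QR and Toda flows is also classical [12]. What is new here, to our knowledge, is an energy-resolved cup-product bound together with protocols that attain it for every $k$.

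## II. Residual ergotropy

Let $H$ have eigenvalues $E_0\le\dots\le E_{d-1}$, eigenvectors $|E_n\rangle$, and spread $\operatorname{spr}(H)=E_{d-1}-E_0$, with $d\ge2$. A state $\rho$ with spectrum $\lambda=(\lambda_0\ge\dots\ge\lambda_{d-1})$ has ergotropy
$$
\mathcal E(\rho)=\operatorname{Tr}(\rho H)-\sum_i\lambda_iE_i .
$$
Degeneracies of both $H$ and $\rho$ are allowed throughout. Let $\mathcal O_\lambda$ be the set of states with spectrum $\lambda$. The largest ergotropy on $\mathcal O_\lambda$ is the capacity [13],
$$
\mathcal C(\lambda)=\sum_i\lambda_i\,(E_{d-1-i}-E_i).
$$

A *$k$-branch protocol* on a set of states consists of arbitrary subsets $A_1,\dots,A_k$ covering that set and continuous maps $U_j:A_j\to U(d)$. For example, a program that computes control fields from $\rho$ using continuous operations and at most $n$ yes/no tests has at most $2^n$ branches. The controller picks the best available branch and leaves behind the charge
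$$
\operatorname{res}(\rho)=\min_{j:\,\rho\in A_j}\mathcal E\big(U_j(\rho)\,\rho\,U_j(\rho)^\dagger\big).
$$
We define the *residual ergotropy* as the best possible guarantee,
$$
R_k(\lambda)=\inf_{k\text{-branch protocols}}\ \sup_{\rho\in\mathcal O_\lambda}\operatorname{res}(\rho).
$$

To each permutation $w$ of $\{0,\dots,d-1\}$ we attach two objects. The first is the ergotropy of the diagonal state with population $\lambda_i$ on level $w(i)$,
$$
\varepsilon_\lambda(w)=\sum_i\lambda_i\,(E_{w(i)}-E_i).
$$
The second is the Schubert class $\sigma_w$ in the cohomology of the manifold of complete flags in $\mathbb C^d$ (see Appendix A). Concretely, $\sigma_w$ is the Schubert polynomial of $w$, taken modulo the ideal generated by the symmetric polynomials without constant term [14]. It depends on neither $H$ nor $\lambda$. Our main result, proven in Appendix A, is as follows.

**Theorem 1.** *For every $H$, $\lambda$, and $k\ge1$,*
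$$
R_k(\lambda)=\max_{\sigma_{w_1}\cdots\,\sigma_{w_k}\neq0}\ \ \min_{1\le j\le k}\ \varepsilon_\lambda(w_j).\tag{1}
$$
*Moreover, for every $\eta>0$ there are $k$ smooth branches, defined on the whole state space, such that $\operatorname{res}(\rho)\le R_k(\lambda)+\eta$ for all $\lambda$ and all $\rho\in\mathcal O_\lambda$.*

Thus one protocol is nearly optimal for all spectra at once. Each of its branches applies a fixed generic unitary and then follows an energy-decreasing flow.

As an example, take a qutrit and put $a=(\lambda_0-\lambda_1)(E_1-E_0)$ and $b=(\lambda_1-\lambda_2)(E_2-E_1)$. Equation (1) gives $R_2=\max\{a,b\}$, $R_3=\min\{a,b\}$, and $R_4=0$. Two further cases can be solved in every dimension (Appendix B).

**Corollary 1.1.** *For every spectrum, $R_1(\lambda)=\mathcal C(\lambda)$. For pure states,*
$$
R_k=E_{\lfloor (d-1)/k\rfloor}-E_0 .\tag{2}
$$

Since $\mathcal O_\lambda$ is compact, the first statement means that every continuous protocol leaves some state of each spectrum with the highest energy that spectrum permits.

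The second statement has a thermodynamic reading. Suppose $d=km$. A demon who knows nothing about the state can measure which of $k$ blocks of $m$ levels is occupied and move that block to the bottom. This guarantees an energy of at most $E_{m-1}$. By Eq. (2), a unitary controller with a complete description of the pure state and $k$ branches can guarantee nothing better.

## III. Implications for many-body systems

For mixed states, a $k$-branch controller performs roughly as if the lowest $d/k$ levels were unavailable. To make this precise, define the cost of blocking the lowest $m$ levels,
$$
B_\lambda(m)=\sum_i\lambda_i\,(E_{i+m}-E_i),
$$
where $E_n:=E_{d-1}$ for $n\ge d$. The following bounds are derived from Eq. (1) in Appendix B.

**Theorem 2.** *For every $H$, $\lambda$, $k$, and integer $m\ge1$,*
$$
B_\lambda\Big(\Big\lfloor\frac d{2k}\Big\rfloor\Big)-\frac{\operatorname{spr}(H)}k\ \le\ R_k(\lambda)\ \le\ B_\lambda(m)+\frac{d}{km}\operatorname{spr}(H).\tag{3}
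$$

The two sides meet in the thermodynamic limit. Consider $N$-particle systems with $\operatorname{spr}(H)=O(N)$ and $N^{-1}\ln d\to s_\infty>0$. We assume that the microcanonical energy density $e(s)$ exists, in the sense that
$$
\frac{E_n-E_0}N\to e(s)\quad\text{whenever}\quad\frac{\ln(1+n)}N\to s\in[0,s_\infty).\tag{4}
$$
We say that a sequence of spectra has *sharp entropy density* $s$ if $N^{-1}\ln(1+i)\to s$ in probability when $i$ is drawn from $\lambda$. Pure states have $s=0$, and for tensor powers $s$ is the single-particle von Neumann entropy. Appendix C establishes the following.

**Corollary 2.1.** *For such systems, suppose that the spectra have sharp entropy density $s<s_\infty$ and that $N^{-1}\ln k\to b>0$. Then*
$$
\frac{R_k}N\ \longrightarrow\ e\big(\max\{s,\ s_\infty-b\}\big)-e(s).\tag{5}
$$

The guaranteed final energy is therefore the microcanonical energy at entropy $\ln d-\ln k$, until this falls to the entropy of the state itself. Where $e$ is differentiable, $e'=k_BT$ is the microcanonical temperature. In this range, branching buys work at the Szilard rate of $k_BT\ln2$ per bit, although the model contains no bath and no measurement.

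For instance, take $N$ independent qubits with gap $\omega$ in an arbitrary joint pure state, and let $0<p<1/2$. Guaranteeing a final charge of at most $p\omega N$ takes $N[1-h_2(p)]+o(N)$ bits of branching, where $h_2$ is the binary entropy in bits.

## IV. Residual ergotropy of Hilbert–Schmidt and Bures spectra

The random states of Ref. [2] have maximal entropy density, so they lie outside Corollary 2.1. For them we use different estimates, also proven in Appendix B.

**Theorem 3.** *For every $H$, $\lambda$, and $k$,*
$$
R_k(\lambda)\ge\frac{\mathcal C(\lambda)}k-\lambda_0\operatorname{spr}(H).\tag{6}
$$
*If the levels of $H$ are equally spaced, then $R_k(\lambda)\le\mathcal C(\lambda)/k$. If $H$ is arbitrary and the sequence $\lambda_0,\dots,\lambda_{d-1}$ is convex, then*
$$
R_k(\lambda)\le\frac{d\lambda_0-1}{k}\operatorname{spr}(H).\tag{7}
$$

In particular, an equally spaced battery retains the fraction $1/k$ of its capacity, up to an error $\lambda_0\operatorname{spr}(H)$. The limiting spectra of both random ensembles are convex, which leads to the next statement (Appendix C).

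**Corollary 3.1.** *Fix $\eta>0$, and let $\lambda$ be the spectrum of a Hilbert–Schmidt or Bures random state. With probability tending to one as $d\to\infty$, simultaneously for all $H$ and $k$,*
$$
\frac{\mathcal C(\lambda)}k-\eta\operatorname{spr}(H)\ \le\ R_k(\lambda)\ \le\ \Big(\frac\kappa k+\eta\Big)\operatorname{spr}(H),\tag{8}
$$
*where $\kappa=3$ for the Hilbert–Schmidt measure and $\kappa=3\sqrt3-1$ for the Bures measure.*

Only the spectrum is random here, and the guarantee covers every eigenbasis. At large $d$, therefore, $\log_2(1/\epsilon)+O(1)$ bits reduce the residual to $\epsilon\operatorname{spr}(H)$. This number is optimal whenever the capacity is a fixed fraction of the spread, as the numerics of Ref. [2] indicate for Gaussian random Hamiltonians.

The case $k=2$ gives another meaning to the average ergotropy studied there. Suppose that $E_i+E_{d-1-i}$ is independent of $i$. The Haar average of $\mathcal E$ over $\mathcal O_\lambda$ is then $\mathcal C/2$. Choosing between the identity and the population reversal of Ref. [4] guarantees a residual of at most $\mathcal C/2$, and Eq. (6) shows that this is optimal up to $\lambda_0\operatorname{spr}(H)$. For highly mixed states, the first bit thus lowers the worst-case charge from the capacity to the average ergotropy.

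## V. Sensitivity of extraction from typical states

A protocol can confine its failures to a set of small measure, provided that it varies quickly enough. We now bound how quickly.

Let $\Psi$ be a uniformly random unit vector in $\mathbb C^d\otimes\mathbb C^{d'}$, and let $\rho$ be its reduced state. The choice $d'=1$ gives Haar-random pure states, and $d'=d$ gives the Hilbert–Schmidt measure. Consider a protocol on these states with Borel domains $A_j$. We say that its *sensitivity* is at most $L$ if each map
$$
\Psi\mapsto\big(U_j(\rho)\otimes\mathbb 1\big)\Psi,\qquad\rho\in A_j,
$$
is $L$-Lipschitz in the Euclidean norm. Constant branches have $L=1$. Let $p_m(\rho)$ be the largest population that an available branch puts on the lowest $m$ levels. We prove the following in Appendix D.

**Theorem 4.** *For every $k$-branch protocol of sensitivity at most $L$,*
$$
\langle p_m\rangle\le L^2\,\frac{\big(\sqrt{md'}+\sqrt{1+\ln k}\,\big)^2}{dd'-1/2}.\tag{9}
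$$
*For pure states and $d=km$, there is a $k$-branch protocol of sensitivity at most $\sqrt{d/m}$ with $p_m\equiv1$.*

The latter protocol attains Eq. (2). It also saturates Eq. (9) asymptotically, including the constant, when $m\gg1+\ln k$.

The mean final energy is at least $E_m-\langle p_m\rangle\operatorname{spr}(H)$. For the systems of Sec. III, take $m=\lfloor e^{sN}\rfloor$ with $s<s_\infty$, and allow any subexponential number of bits, $\ln k\le e^{o(N)}$. Bringing the mean energy density below $e(s)$ by a fixed amount then requires
$$
L\ge e^{N(s_\infty-s)/2-o(N)}.
$$
Such a protocol must be exponentially sensitive even though it is required to work only on average. By comparison, the Lipschitz constant of ergotropy itself is $O(N)$ [2].

Equation (9) also shows why the branches in Sec. IV must depend on the state. For $L=1$, $d'=d$, and $\ln k=o(d^2)$, it gives $\langle p_m\rangle\le m/d+o(1)$ uniformly in $m$. The final energy is at least $E_{d-1}-\sum_{m=1}^{d-1}(E_m-E_{m-1})p_m$, and the mean initial energy is $\operatorname{Tr}H/d$. The mean work is therefore $o(\operatorname{spr}(H))$. A table of fixed unitaries needs at least of order $d^2$ bits to extract a fixed fraction of the spread from Hilbert–Schmidt states. With continuous branches, a number of bits independent of $d$ extracts their ergotropy to within $\epsilon\operatorname{spr}(H)$.

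## VI. Discussion and outlook

The continuity of ergotropy does not carry over to its extraction, even approximately. Equation (1) gives the exact worst-case price of limiting the discontinuities, and Eq. (5) expresses that price through the equation of state. Here $\log_2k$ counts discrete decisions. We make no claim about the heat dissipated in taking them.

Two questions remain open. First, we have no useful bound on the sensitivity of the optimal protocols of Theorem 1 for mixed states, and we have shown Eq. (9) to be sharp only for pure states. The full trade-off between $k$, $L$, and work under the Hilbert–Schmidt measure is unknown. Second, our controller may use any unitary. The lower bounds remain valid under restricted control, such as local or Gaussian operations, but need not be attained there.

## Appendix A: Max–min formula for the residual ergotropy

Here we prove Theorem 1. We write $M_k(\lambda)$ for the right-hand side of Eq. (1).

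### 1. Flags and Schubert classes

Let $\mathrm{Fl}$ be the manifold of flags $F=(F_1\subset\dots\subset F_d)$ with $\dim F_r=r$. Put $\Delta_r=\lambda_{r-1}-\lambda_r\ge0$, with $\lambda_d=0$, so that $\sum_r r\Delta_r=1$. If $\Pi(F_r)$ is the projector on $F_r$, then
$$
\rho_\lambda(F)=\sum_{r=1}^d\Delta_r\,\Pi(F_r)
$$
maps $\mathrm{Fl}$ continuously onto $\mathcal O_\lambda$, and $\rho_\lambda(UF)=U\rho_\lambda(F)U^\dagger$ for unitary $U$. Likewise,
$$
\varepsilon_\lambda(w)=\sum_r\Delta_r\sum_{i<r}(E_{w(i)}-E_i).\tag{A1}
$$

The Schubert cell $\Omega_w$ consists of the flags with $F_r=\operatorname{span}(v_0,\dots,v_{r-1})$ for some vectors
$$
v_i=|E_{w(i)}\rangle+\sum_{n>w(i)}c_{in}|E_n\rangle.\tag{A2}
$$
It is the orbit, under invertible lower-triangular matrices, of the coordinate flag $F^w$ given by $c_{in}=0$. The cells partition $\mathrm{Fl}$. The complex codimension of $\Omega_w$ is the number of inversions of $w$, that is, of pairs $a<b$ with $w(a)>w(b)$.

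Let $X_w$ be the closure of $\Omega_w$, and let $\sigma_w\in H^*(\mathrm{Fl};\mathbb R)$ be its Poincaré dual. We use three standard facts [14, 15].

1. The class $\sigma_w$ is nonzero and restricts to zero on $\mathrm{Fl}\setminus X_w$.
2. (Borel.) The ring $H^*(\mathrm{Fl};\mathbb R)$ is generated by the first Chern classes of the line bundles $F_r/F_{r-1}$.
3. (Kleiman.) If $\sigma_{w_1}\cdots\sigma_{w_k}\ne0$, then $\bigcap_jg_jX_{w_j}$ is nonempty for all $g_j\in GL_d(\mathbb C)$. If the product is zero, the intersection is empty for a nonempty Zariski-open set of tuples $(g_j)$.

Let $Q_m$ project on the levels $n\ge m$, so that $H=E_0+\sum_{m\ge1}(E_m-E_{m-1})Q_m$. For $F\in\Omega_w$, Eq. (A2) gives
$$
\operatorname{Tr}[\Pi(F_r)Q_m]\ge\dim(F_r\cap\operatorname{ran}Q_m)\ge\#\{i<r:w(i)\ge m\}.
$$
Hence $\operatorname{Tr}[\Pi(F_r)H]\ge\sum_{i<r}E_{w(i)}$, which is the Hersch–Zwahlen inequality [11]. By Eq. (A1) and continuity,
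$$
\mathcal E(\rho_\lambda(F))\ge\varepsilon_\lambda(w)\qquad\text{for all }F\in X_w.\tag{A3}
$$

### 2. Lower bound

Suppose that $\sigma_{w_1}\cdots\sigma_{w_k}\ne0$ and that some protocol has $\operatorname{res}\le c<\min_j\varepsilon_\lambda(w_j)$ on $\mathcal O_\lambda$. Shrink each $A_j$ to the states on which branch $j$ leaves ergotropy at most $c$. These sets still cover $\mathcal O_\lambda$.

We first make the domains open. Fix $0<\eta<1$ and use the trace distance on $\mathcal O_\lambda$. For each $\alpha\in A_j$, choose $0<t_\alpha\le\eta$ such that $\|U_j(\beta)-U_j(\alpha)\|_{\rm op}<\eta$ for all $\beta\in A_j$ within $2t_\alpha$ of $\alpha$. Let $\tilde A_j$ be the union of the open balls with centers $\alpha$ and radii $t_\alpha$. Take a locally finite partition of unity $\phi_\alpha$ subordinate to these balls, and set $S(\rho)=\sum_\alpha\phi_\alpha(\rho)U_j(\alpha)$.

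Given $\rho\in\tilde A_j$, pick the $\alpha$ with the largest $t_\alpha$ among those with $\phi_\alpha(\rho)>0$. All the others lie within $2t_\alpha$ of it, so $\|S(\rho)-U_j(\alpha)\|_{\rm op}<\eta$. Thus $S$ is invertible, its unitary polar factor $\tilde U_j$ is continuous, and $\|\tilde U_j(\rho)-U_j(\alpha)\|_{\rm op}<2\eta$. The new output at $\rho$ is within $3\eta$ of the old output at $\alpha$. Ergotropy is $2\operatorname{spr}(H)$-Lipschitz in trace distance [2], so the new branch leaves at most $c+6\eta\operatorname{spr}(H)$. Choose $\eta$ such that this is still below $\min_j\varepsilon_\lambda(w_j)$.

The open sets $Y_j=\rho_\lambda^{-1}(\tilde A_j)$ cover $\mathrm{Fl}$. Define
$$
\Phi_j:Y_j\to\mathrm{Fl},\qquad\Phi_j(F)=\tilde U_j(\rho_\lambda(F))\,F .
$$
By Eq. (A3), $\Phi_j$ avoids $X_{w_j}$, so $\Phi_j^*\sigma_{w_j}=0$ by fact 1.

On the other hand, the unitary $\tilde U_j(\rho_\lambda(F))$ defines an isomorphism over $Y_j$ between each line bundle $F_r/F_{r-1}$ and its pullback by $\Phi_j$. By fact 2, $\Phi_j^*$ therefore coincides with restriction to $Y_j$. It follows that $\sigma_{w_j}$ vanishes on $Y_j$ and lifts to $H^*(\mathrm{Fl},Y_j)$. The product of these lifts lies in $H^*(\mathrm{Fl},\bigcup_jY_j)=0$, which contradicts $\sigma_{w_1}\cdots\sigma_{w_k}\ne0$. Hence $R_k\ge M_k$.

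### 3. Upper bound

The group $U(d)^k$ is Zariski dense in $GL_d(\mathbb C)^k$, and there are finitely many tuples of permutations. By fact 3, we can fix unitaries $V_1,\dots,V_k$ such that $\bigcap_jV_j^{-1}X_{w_j}$ is empty whenever the product of the $\sigma_{w_j}$ vanishes. For any flag $F$, define $w_j$ by $V_jF\in\Omega_{w_j}$. The product of these classes is then nonzero, so
$$
\min_j\varepsilon_\lambda(w_j)\le M_k(\lambda)\qquad\text{for every }\lambda.\tag{A4}
$$

Let $Z=\sum_nn|E_n\rangle\langle E_n|$, and consider the flow $F\mapsto e^{-tZ}F$ [12]. In Eq. (A2), $e^{tw(i)}e^{-tZ}v_i\to|E_{w(i)}\rangle$ as $t\to\infty$, so every flag in $\Omega_w$ flows to $F^w$. The projector $\Pi=\Pi(e^{-tZ}F_r)$ obeys
$$
\dot\Pi=-(\mathbb 1-\Pi)Z\Pi-\Pi Z(\mathbb 1-\Pi).\tag{A5}
$$
In the energy basis, this gives
$$
\operatorname{Tr}(\dot\Pi H)=-\sum_{a,b}|\Pi_{ab}|^2(a-b)(E_a-E_b)\le0 .
$$
Consequently, the continuous functions
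$$
f_t(\lambda,F)=\min_j\mathcal E\big(\rho_\lambda(e^{-tZ}V_jF)\big)-M_k(\lambda)
$$
are nonincreasing in $t$. By Eq. (A4), their pointwise limit is at most $0$. The open sets $\{f_t<\eta/2\}$ thus increase with $t$ and cover the compact space of pairs $(\lambda,F)$. Hence $f_T<\eta/2$ everywhere for some finite $T$.

It remains to implement the flow by a unitary that is smooth in the state, including at degenerate spectra. Write Eq. (A5) in an orthonormal basis adapted to the moving flag, and sum over $r$ with weights $\Delta_r$. The state $\rho(t)=\rho_\lambda(e^{-tZ}F)$ then satisfies $(\dot\rho)_{ab}=-|\lambda_a-\lambda_b|Z_{ab}$. Equivalently,
$$
\dot\rho=-|\mathrm{ad}_\rho|\,Z,\tag{A6}
$$
where $\mathrm{ad}_\rho=[\rho,\cdot\,]$ is self-adjoint in the Hilbert–Schmidt inner product. The right-hand side is Lipschitz in $\rho$, because $A\mapsto|A|$ is Lipschitz on Hermitian matrices in the Hilbert–Schmidt norm [16].

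For $\gamma>0$, the operator $K(\rho)=\tanh(\mathrm{ad}_\rho/\gamma)\,Z$ is anti-Hermitian and smooth in $\rho$. Let $W_t(\rho)$ solve
$$
\dot W=K(W\rho W^\dagger)\,W,\qquad W_0=\mathbb 1 .
$$
It is unitary and smooth in $\rho$. The state $\tau=W\rho W^\dagger$ obeys $\dot\tau=-\mathrm{ad}_\tau\tanh(\mathrm{ad}_\tau/\gamma)\,Z$. Since $0\le|x|-x\tanh(x/\gamma)\le\gamma$, this vector field differs from that of Eq. (A6) by at most $\gamma\|Z\|_2$. By Grönwall's inequality, $\tau(T)\to\rho(T)$ as $\gamma\to0$, uniformly in $(\lambda,F)$.

For small $\gamma$, the smooth branches
$$
U_j(\rho)=W_T(V_j\rho V_j^\dagger)\,V_j
$$
therefore achieve $\operatorname{res}\le M_k(\lambda)+\eta$ on every $\mathcal O_\lambda$. This proves Theorem 1. ∎

## Appendix B: Explicit bounds on the residual ergotropy

### 1. Conditions for a nonzero product

Let $J\subset\{1,\dots,d-1\}$, and call a pair $a<b$ *separated* if $a<r\le b$ for some $r\in J$. The dimension of the manifold of partial flags $(F_r)_{r\in J}$ is the number of separated pairs. The image of $X_w$ in it has codimension equal to the number of separated inversions of $w$ [14].

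Suppose $\sigma_{w_1}\cdots\sigma_{w_k}\ne0$. By fact 3, all translates of these images meet. Generic translates are disjoint if their codimensions add up to more than the dimension [15], so this cannot happen. The choices $J=\{r\}$ and $J=\{1,\dots,x\}$ give
$$
\sum_j\sum_{i<r}\big(w_j(i)-i\big)\le r(d-r),\tag{B1}
$$
$$
\sum_jI_x(w_j)\le\sum_{r=1}^x(d-r),\tag{B2}
$$
where $I_x(w)$ counts the inversions $(a,b)$ with $a<x$. These are instances of known vanishing criteria [17].

We also need two families of nonzero products.

*Shifts.* Let $w_{r,m}$ send $i\mapsto i+m$ for $i<r$, send $i\mapsto i-r$ for $r\le i<r+m$, and fix the remaining indices. It has $rm$ inversions. Its cell lies in the irreducible variety $\{F:F_r\subset\operatorname{ran}Q_m\}$, which also has codimension $rm$ and hence equals $X_{w_{r,m}}$. Any $k$ subspaces of codimension $m$ have an intersection of dimension at least $d-km$. By fact 3,
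$$
\sigma_{w_{r,m}}^k\ne0\qquad\text{if }r+km\le d.\tag{B3}
$$

*Disjoint inversion sets* (cf. Ref. [17]). The tangent space of $\mathrm{Fl}$ at $F^{\rm id}$ has the basis $|E_b\rangle\langle E_a|$, $a<b$. Let $\hat w$ be the permutation matrix of $w$. The translated cell $\hat w^{-1}\Omega_w$ passes through $F^{\rm id}$, and its tangent space there is spanned by the basis elements with $w(a)<w(b)$.

If the inversion sets of $w_1,\dots,w_k$ are pairwise disjoint, these $k$ translated cells have linearly independent conormal spaces at $F^{\rm id}$. Their intersection therefore survives all small changes of the translations. A nonempty open set of tuples meets every nonempty Zariski-open set, so fact 3 gives $\sigma_{w_1}\cdots\sigma_{w_k}\ne0$.

### 2. Proof of Corollary 1.1

Every $\sigma_w$ is nonzero, so $R_1=\max_w\varepsilon_\lambda(w)=\mathcal C(\lambda)$. For pure states, $\varepsilon_\lambda(w)=E_{w(0)}-E_0$. Equation (B1) with $r=1$ gives $\min_jw_j(0)\le\lfloor(d-1)/k\rfloor$, and Eq. (B3) with $r=1$ shows that this value is attained. ∎

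### 3. Proof of Theorem 2

Take $r=\lfloor d/2\rfloor$ and $m=\lfloor d/(2k)\rfloor$. By Eq. (B3), $R_k\ge\varepsilon_\lambda(w_{r,m})$. Moreover,
$$
B_\lambda(m)-\varepsilon_\lambda(w_{r,m})=\sum_{i\ge r}\lambda_i(E_{i+m}-E_i)+\sum_{i=r}^{r+m-1}\lambda_i(E_i-E_{i-r}).
$$
Bound each $\lambda_i$ here by $\lambda_r\le2/d$. The first sum then telescopes, and the total is at most
$$
\frac2d\sum_{i=r}^{r+m-1}(E_{d-1}-E_{i-r})\le\frac{\operatorname{spr}(H)}k .
$$
This is the lower bound.

For the upper bound, let $m\ge1$ be arbitrary and take any nonzero product. For fixed $r$, list $w_j(0),\dots,w_j(r-1)$ in increasing order as $i+t_{ij}$, with $0\le i<r$ and $t_{ij}\ge0$. By Eq. (B1), $\sum_{i,j}t_{ij}\le rd$, so at most $rd/m$ of the $t_{ij}$ exceed $m$. Hence
$$
\sum_j\sum_{i<r}(E_{w_j(i)}-E_i)\le k\sum_{i<r}(E_{i+m}-E_i)+\frac{rd}m\operatorname{spr}(H).
$$
Multiply by $\Delta_r/k$, sum over $r$, and use Eq. (A1). The average of the $\varepsilon_\lambda(w_j)$, and hence their minimum, obeys the upper bound in Eq. (3). ∎

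### 4. Proof of Theorem 3

For $0\le i<\lfloor d/2\rfloor$, put $c_i=(\lambda_i-\lambda_{d-1-i})(E_{d-1-i}-E_i)$. These numbers are nonnegative and nonincreasing, they sum to $\mathcal C$, and $c_0\le\lambda_0\operatorname{spr}(H)$. Let $w_j$ exchange $i$ with $d-1-i$ for all such $i$ congruent to $j-1$ modulo $k$. Then $\varepsilon_\lambda(w_j)$ is the sum of the corresponding $c_i$, so
$$
\min_j\varepsilon_\lambda(w_j)=\varepsilon_\lambda(w_k)\ge\varepsilon_\lambda(w_1)-c_0\ge\mathcal C/k-c_0 .
$$
A pair $a<b$ is inverted by $w_j$ exactly when $w_j$ moves whichever member is farther from the center $(d-1)/2$. In case of a tie, the two members are exchanged with each other. Every noncentral index is moved by exactly one $w_j$, so the inversion sets are disjoint and the product is nonzero. This proves Eq. (6).

For equal spacing $\omega$, Eqs. (A1) and (B1) show that every nonzero product satisfies
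$$
\sum_j\varepsilon_\lambda(w_j)\le\omega\sum_r\Delta_r\,r(d-r)=\mathcal C .
$$
Hence $R_k\le\mathcal C/k$.

To prove Eq. (7), rewrite Eq. (A1) as
$$
\varepsilon_\lambda(w)=\sum_{m,r=1}^{d-1}(E_m-E_{m-1})\,\Delta_r\,n_w(r,m),
$$
where $n_w(r,m)=\#\{i<r:w(i)\ge m\}-\#\{i<r:i\ge m\}$.

Fix $m$, and let $a_0<a_1<\cdots$ be the indices with $w(a_p)\ge m$. Exactly $m+p-a_p$ indices $b>a_p$ have $w(b)<m$, and each of them gives an inversion $(a_p,b)$. Also, $n_w(r,m)=\#\{p:a_p<r\le m+p\}$. It follows that
$$
\sum_{r\le x}n_w(r,m)\le\sum_{p:\,a_p<x}(m+p-a_p)\le I_x(w).
$$
Convexity means that $\Delta_1\ge\dots\ge\Delta_{d-1}\ge0$. Summation by parts and Eq. (B2) therefore give, for any nonzero product,
$$
\sum_j\sum_{r=1}^{d-1}\Delta_r\,n_{w_j}(r,m)\le\sum_{r=1}^{d-1}\Delta_r(d-r)=d\lambda_0-1 .
$$
Multiplying by $(E_m-E_{m-1})/k$ and summing over $m$ yields Eq. (7). ∎

## Appendix C: Large-system limits

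*Proof of Corollary 2.1.* Put $u=\max\{0,s_\infty-b\}<s_\infty$. Both $m=\lfloor d/(2k)\rfloor$ and $m=\lceil Nd/k\rceil$ satisfy $N^{-1}\ln(1+m)\to u$.

There is a sequence $\theta_N\to0$ such that the indices with $|N^{-1}\ln(1+i)-s|\le\theta_N$ carry weight $1-o(1)$. Equation (4) holds along every sequence of indices, so uniformly over these $i$,
$$
\frac{E_{i+m}-E_i}N\to e(\max\{s,u\})-e(s).
$$
The other indices contribute $o(N)$ to $B_\lambda(m)$. With the second choice of $m$ in the upper bound, the two error terms in Eq. (3) are at most $\operatorname{spr}(H)/k$ and $\operatorname{spr}(H)/N$. Both are $o(N)$. ∎

*Proof of Corollary 3.1.* The empirical distribution of the numbers $d\lambda_i$ converges weakly, in probability, to a law of mean one on $(0,x_+]$ [18]. For the Hilbert–Schmidt measure, $x_+=4$ and the density is proportional to $\sqrt{4/x-1}$. For the Bures measure, $x_+=3\sqrt3$ and the density is proportional to $\sinh[\frac23\operatorname{arcosh}(x_+/x)]$.

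Both densities are decreasing. The decreasing quantile function $q:[0,1]\to[0,x_+]$ is therefore convex. Hence
$$
\lambda_i^*=\int_{i/d}^{(i+1)/d}q(y)\,dy
$$
is a convex spectrum with $d\lambda^*_0\le x_+$.

Weak convergence of laws on $[0,\infty)$ with equal means implies $L^1$ convergence of their quantile functions. Thus $\sum_i|\lambda_i-\lambda_i^*|\to0$ in probability, and in particular $\lambda_0\to0$. By Eq. (1),
$$
|R_k(\lambda)-R_k(\lambda^*)|\le\operatorname{spr}(H)\sum_i|\lambda_i-\lambda^*_i|
$$
for all $H$ and $k$. Applying Eq. (6) to $\lambda$ and Eq. (7) to $\lambda^*$ gives Eq. (8) with $\kappa=x_+-1$. ∎

## Appendix D: Sensitivity bound

We use two standard inequalities for Lipschitz functions on the unit sphere of $\mathbb R^n$, here with $n=2dd'$ [19]. The first is the Poincaré inequality, $\operatorname{Var}f\le\langle|\nabla f|^2\rangle/(n-1)$. The second states that, if $f$ is $L$-Lipschitz,
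$$
\operatorname{Prob}[f>\langle f\rangle+t]\le e^{-(n-1)t^2/(2L^2)} .
$$

The map $G_j(\Psi)=[(\mathbb 1-Q_m)U_j(\rho)\otimes\mathbb 1]\Psi$ is $L$-Lipschitz and takes values in $\mathbb R^{2md'}$. It is odd, because $\Psi$ and $-\Psi$ have the same reduced state. Extend it to the whole sphere by Kirszbraun's theorem and take the odd part. The result is an $L$-Lipschitz extension with mean zero, still denoted $G_j$.

Each of its $2md'$ components is $L$-Lipschitz. By the Poincaré inequality, $f_j=\|G_j\|$ therefore satisfies
$$
\langle f_j\rangle^2\le\langle f_j^2\rangle\le\frac{2md'L^2}{n-1}.
$$
Let $\xi=\max_j(f_j-\langle f_j\rangle)_+$. The concentration inequality and a union bound give
$$
\langle\xi^2\rangle\le\int_0^\infty\min\{1,\,ke^{-(n-1)y/(2L^2)}\}\,dy=\frac{2L^2(1+\ln k)}{n-1}.
$$
Since $\sqrt{p_m}\le\max_j\langle f_j\rangle+\xi$, Minkowski's inequality proves Eq. (9).

For the second statement of Theorem 4, split the levels into $k$ blocks of size $m$, with projectors $P_j$. Let $V_j$ be a fixed unitary that moves block $j$ to the lowest $m$ levels. The sets $A_j$ of pure states with $y_j=\operatorname{Tr}(P_j\rho)\ge1/k$ cover all pure states. On $A_j$, define
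$$
U_j(\rho)=V_j\exp\!\Big(\frac{\arccos\sqrt{y_j}}{\sqrt{y_j(1-y_j)}}\,[P_j,\rho]\Big),
$$
where the coefficient extends continuously to the value $1$ at $y_j=1$.

For $\rho=|\psi\rangle\langle\psi|$, the exponential is the rotation used in amplitude amplification [20]. It turns the plane of $P_j\psi$ and $(\mathbb 1-P_j)\psi$ through the angle $\arccos\sqrt{y_j}$, so that
$$
U_j(\rho)\psi=V_j\frac{P_j\psi}{\|P_j\psi\|}.
$$
Hence $p_m\equiv1$. The map $v\mapsto v/\|v\|$ is $\sqrt k$-Lipschitz on $\{\|v\|\ge1/\sqrt k\}$, so the sensitivity is at most $\sqrt k=\sqrt{d/m}$. ∎
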